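# Unsupervised Sequential Selection: The Optimal Trade-off between Strong and Weak Dominance for Any Number of Arms

Claude

*Autonomous unpublished manuscript*

In this paper, we determine the worst-case regret of *Unsupervised Sequential Selection* (USS), where a learner chooses how far to go along a cascade of $K$ costly predictors without ever seeing a label. Verma (2022) states regret bounds of order $(K\log T)^{1/3}T^{2/3}$ under weak dominance (WD) and $\sqrt{KT\log T}$ under strong dominance (SD). We show that the minimax rates are $\Theta(T^{2/3})$ and $\Theta(\sqrt T)$, with no dependence on $K$ and no logarithm. We also show that no policy attains both rates: regret $B$ under SD forces regret of order $T^2/B^2$ under WD. One family of algorithms attains this whole trade-off up to a universal constant. For two arms we find the trade-off with its exact leading constant. In particular, the minimax regret under WD is then asymptotic to $(2c^2(1-c)/e)^{1/3}T^{2/3}$, where $c$ is the cost of the second arm.

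## 1 Introduction

Diagnostic and screening systems often run cheap tests first and expensive tests later. When the true outcome is never reported, the operator must decide where to stop from the disagreements between the tests alone. Hanawal et al. (2016, 2017) formalized this problem and gave two conditions under which disagreements identify the best test. SD says that a later test never spoils a correct answer. WD says only that each test after the optimal one disagrees with it with probability less than its extra cost.

The problem independent bounds quoted above are Theorems 4 and 6 of Verma (2022), which first appeared in Verma et al. (2019, 2020). That work leaves the optimal dependence on $K$ open.

Let $L\le 1$ be the range of the cumulative costs. Let $\kappa\in[0,2L]$ measure how much the instance violates SD after its optimal arm (Section 2). Our contributions are as follows.

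- For each $B\in[\sqrt{LT},LT]$, we give an algorithm with regret $O(B+\kappa LT^2/B^2)$ on every WD instance (Theorem 1). The constant is universal, and the algorithm does not know $\kappa$.
- We prove a matching lower bound for every $K$ and every cost vector with $L\le 3/4$ (Theorem 2). Thus every policy is dominated, up to a constant, by one of our algorithms. The minimax regret over instances with $\kappa\le\beta$ is $\Theta(\sqrt{LT}+(\beta L)^{1/3}T^{2/3})$ (Corollary 2).
- For two arms, we show that a one-sided sequential test attains the lower bound including its constant (Theorem 3).

The lower bound also corrects the earlier theorems, which assert both rates for a single algorithm. We discuss this in Section 5.

### 1.1 Related Work

Hanawal et al. (2017) reduce USS under SD to a bandit with one-sided side observations. For such bandits, Zhao and Chen (2019) prove regret $O(\sqrt{T\log(KT)})$ and a lower bound $\Omega(\sqrt{T\log K})$. A bound free of $K$ therefore cannot follow from the feedback graph alone. Under SD the error events of the arms are nested, which gives uniform concentration. WD provides no such nesting, and this is the main difficulty here.

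Several of our tools are borrowed. The two-sided test in our algorithm is a relaxed form of the selection criterion of Hanawal et al. (2017) and Verma et al. (2019). Playing the most informative surviving arm follows Zhao and Chen (2019). Confidence levels tied to a target sample size come from MOSS (Audibert and Bubeck, 2009). Chaining goes back to Kolmogorov and to Dudley (1967), and Cesa-Bianchi et al. (2017) use it with one-sided feedback under a Lipschitz assumption. WD has no such assumption, so we extract an almost Lipschitz subset of arms from the data.

Lattimore (2015) studies Pareto frontiers of regret in ordinary bandits. Our two-arm policy is a one-sided version of the test of Wald (1945). Adusumilli (2025) obtains exact minimax policies for a related problem with a known sampling cost. In USS, the cost of sampling depends on the unknown instance.

## 2 Problem Setting

In round $t$, a binary vector $(Y_t,Y_t^1,\dots,Y_t^K)$ is drawn independently from an unknown distribution. The learner picks $I_t\in[K]$ and observes $Y_t^1,\dots,Y_t^{I_t}$. The label $Y_t$ stays hidden.

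Arm $i$ has a known cumulative cost $C_i$, with $C_1\le\dots\le C_K$, and an unknown error rate $\gamma_i=\mathbb P\{Y^i\ne Y\}$. We assume no ordering of the error rates. Let $i^\star$ be the largest minimizer of $C_i+\gamma_i$, and let $\Delta_i=C_i+\gamma_i-C_{i^\star}-\gamma_{i^\star}$. The regret of a policy $\pi$ on an instance $P$ is
$$\mathfrak R_T(\pi,P)=\mathbb E\sum_{t=1}^T\Delta_{I_t}.$$
Fix the costs. For a class $\mathcal P$ of instances, write $\mathfrak R_T(\pi,\mathcal P)=\sup_{P\in\mathcal P}\mathfrak R_T(\pi,P)$ and $\mathfrak R_T^\star(\mathcal P)=\inf_\pi\mathfrak R_T(\pi,\mathcal P)$.

An arm with $C_i-C_1>1$ is worse than arm 1 and can be ignored. So we assume $L:=C_K-C_1\le1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

### 2.1 Strong and Weak Dominance

Let $D_{ij}=\mathbb 1\{Y^i\ne Y^j\}$ and $p_{ij}=\mathbb E D_{ij}$. For $i<j$, let $g_{ij}=p_{ij}-(C_j-C_i)$. Hats denote the empirical versions of these quantities. Since $|\gamma_i-\gamma_j|\le p_{ij}$,
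$$\Delta_i-\Delta_j\le g_{ij}\qquad(i<j).\tag{1}$$

**Definition 1.** An instance belongs to $\mathcal P_{\rm SD}$ if, almost surely, $Y^i=Y$ implies $Y^j=Y$ for all $j>i$. It belongs to $\mathcal P_{\rm WD}$ if $g_{i^\star j}<0$ for all $j>i^\star$.

Following Verma et al. (2019), for $j>i^\star$ put
$$\kappa_j=p_{i^\star j}-(\gamma_{i^\star}-\gamma_j)=2\,\mathbb P\{Y^{i^\star}=Y,\ Y^j\ne Y\}.$$
Let $\kappa=\max_{j>i^\star}\kappa_j$, with $\kappa=0$ if $i^\star=K$. Under WD, every $j>i^\star$ has $p_{i^\star j}\le L$, and hence
$$\Delta_j=\kappa_j-g_{i^\star j},\qquad \Delta_j\le2L,\qquad\kappa_j\le 2L.\tag{2}$$

Let $\mathcal P_\beta$ be the set of WD instances with $\kappa\le\beta$. Under SD we have $\kappa_j=0$ and $g_{i^\star j}=-\Delta_j<0$ for $j>i^\star$. Therefore
$$\mathcal P_{\rm SD}\subseteq\mathcal P_0\subseteq\mathcal P_\beta\subseteq\mathcal P_{2L}=\mathcal P_{\rm WD}\qquad(0\le\beta\le 2L).$$
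If $LT<1$, always playing arm $K$ has regret below 2. From now on we assume $LT\ge1$.

## 3 Conditions for Learning Independently of $K$

WD allows the arms after $i^\star$ to make independent errors. The largest estimation error among the $p_{ij}$ then grows like $\sqrt{\log K}$. However, an arm can be optimal only if it is close to every later arm. The plausible arms therefore lie near a curve of length $L$ in the metric $p$, and a short screening phase finds them.

Set
$$m=\lceil\log_2(4\sqrt{LT})\rceil,\quad M=2^m,\quad h=L/M,\quad\eta=LM^{-1/4},\quad n_0=\lceil M/L\rceil .$$
Then $M\ge4$, $h\le\eta\le L$, $Th\le\sqrt{LT}/4$ and $Ln_0\lesssim\sqrt{LT}$.

For $0\le\ell\le m$, split $[C_1,C_K]$ into $2^\ell$ equal intervals, half-open except for the last. These are the *cells of level $\ell$*. An arm belongs to the cell containing its cost. Let $G$ contain the last arm of each nonempty cell of level $m$. Then $K\in G$ and $|G|\le M$.

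Throughout Sections 3 and 4, the instance satisfies WD, and $s$ denotes the arm of $G$ in the level-$m$ cell of $i^\star$. Our first lemma lets $s$ stand in for $i^\star$.

**Lemma 1.** We have $\Delta_s\le2h$, and $g_{is}\ge-2h$ for $i<s$. For $j>s$, we have $g_{sj}\le2h$ and $\Delta_j\le\kappa+2h-g_{sj}$.

The screening phase plays arm $K$ for $n_0$ rounds and keeps the set
$$A=\{i\in G:\ \hat g_{ij}\le3\eta\ \text{ for all } j\in G \text{ with } j>i\}.\tag{3}$$
This set always contains $K$. Let $\mathcal E$ be the event that $s\in A$ and
$$p_{ij}\le|C_i-C_j|+4\eta\quad\text{for all }i,j\in A.\tag{4}$$

**Lemma 2.** $\mathbb E[\mathbb 1_{\mathcal E^c}\max_{i\in A}\Delta_i]\lesssim h$.

Our next result shows that all pairs in $A$ can be estimated at the price of a single pair.

**Lemma 3.** Fix a set $A\subseteq G$ that contains $K$ and satisfies (4). Take $n\ge n_0$ independent samples, and let $W=\max_{i,j\in A}|\hat p_{ij}-p_{ij}|$. With $\alpha=500$,
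$$\mathbb P\{W>\alpha x\sqrt{L/n}\}\le e^{-x}\qquad\text{for all }x\ge1.$$

All omitted proofs are in the Appendix.

## 4 A Descending Algorithm for the USS Problem

### 4.1 Algorithm: USS-Descend

The algorithm takes a regret budget $B\in[\sqrt{LT},LT]$ and sets $N=LT^2/B^2$. For $r\ge1$, let
$$n_r=2^rn_0,\qquad x_r=2+2|\ln(n_r/N)|,\qquad\theta_r=2\alpha x_r\sqrt{L/n_r}.$$
Phase $r$ is *early* if $n_r<N$ and *late* otherwise.

> **USS-Descend** (inputs $T$ and $B$; stop after round $T$)
>
> **Phase 0.** Play arm $K$ for $n_0$ rounds. Compute $A$ from (3) and set $u_1=K$.
>
> **Phase $r=1,2,\dots$**
> 1. Play arm $u_r$ for $n_r$ rounds. From these rounds alone, compute $\hat g_{ij}$ for the arms $i<j\le u_r$ in $A$.
> 2. Let $\mathcal H_r$ be the set of $j\in A$ with $j\le u_r$ such that
>    - $\hat g_{ij}\ge-\theta_r$ for all $i\in A$ with $i<j$, and
>    - $\hat g_{jk}\le\theta_r$ for all $k\in A$ with $j<k\le u_r$.
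> 3. If $\mathcal H_r=\emptyset$, set $u_{r+1}=u_r$. Otherwise set $u_{r+1}=\max\mathcal H_r$ if $r$ is early, and $u_{r+1}=\min\mathcal H_r$ if $r$ is late.

The sequence $(u_r)$ never increases. In early phases the learner keeps the deepest plausible arm, which preserves information. In late phases it takes the cheapest plausible arm. The reason is an asymmetry in near ties. By (1), stopping too early costs at most the margin of the tie. By (2), stopping too late can cost $\kappa$, however small the margin is.

### 4.2 Regret Analysis

Let $\bar r$ be the last phase that starts by round $T$, and suppose $\bar r\ge1$. Until the statement of Theorem 1, we condition on an outcome of phase 0 that lies in $\mathcal E$.

For $1\le r<\bar r$, let $W_r$ be the variable of Lemma 3 for the samples of phase $r$. It is computed from the outputs of all arms, whether observed or not. Thus $W_r$ is independent of $u_r$. Put $F_r=\{W_r>\theta_r/2\}$ and $\delta_r=e^{-x_r}\le e^{-2}$. Lemma 3, together with integration of its tail bound, gives
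$$\mathbb P(F_r)\le\delta_r,\qquad\mathbb E[W_r\mathbb 1_{F_r}]\le\alpha\sqrt{L/n_r}\,(x_r+1)e^{-x_r}\le\theta_r\delta_r,\qquad\mathbb EW_r\le\theta_r.\tag{5}$$

These phases have $n_r\le T$, so $\theta_r\ge\sqrt{L/T}\ge4h$. By Lemma 1,
$$\text{if } u_r\ge s\text{ and }F_r\text{ does not occur, then } s\in\mathcal H_r.\tag{6}$$

Let $\varepsilon=B/T=\sqrt{L/N}$ and $t_r=n_r/N$. Then
$$\theta_r=4\alpha\varepsilon\,t_r^{-1/2}(1+|\ln t_r|),\qquad\delta_r=e^{-2}\min\{t_r,1/t_r\}^2.$$
Since $t_r$ doubles in each phase, $\sum_r\min\{t_r,1/t_r\}^{1/2}(1+|\ln t_r|)\lesssim1$. It follows that
$$\begin{aligned}
&\sum_{\rm early}\theta_r\delta_r+\sum_{\rm late}\theta_r\lesssim\varepsilon,\qquad
\sum_{\rm early}n_r+\sum_{\rm late}n_r\delta_r\lesssim N,\\
&\sum_{\rm early}n_r\theta_r+\sum_{\rm late}n_r\theta_r\delta_r\lesssim N\varepsilon=LT/B\le B.
\end{aligned}\tag{7}$$

We treat the arms on the two sides of $s$ separately.

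**Lemma 4.** $\mathbb E\big[\max_{1\le r\le\bar r}\Delta_{u_r}\mathbb 1\{u_r\le s\}\big]\lesssim h+\varepsilon$.

*Proof.* If $u_r=s$, the gap is at most $2h$. If $u_r<s$, let $k<r$ be the phase with $u_k\ge s>u_{k+1}$. Then $u_{k+1}\in\mathcal H_k$, so $\hat g_{u_{k+1}s}\le\theta_k$ in phase $k$. In each later phase $q$, either $u_{q+1}=u_q$ or $\hat g_{u_{q+1}u_q}\le\theta_q$. Applying (1) to each move gives
$$\Delta_{u_r}\le2h+\sum_{q=k}^{r-1}(\theta_q+W_q).$$

Suppose $k$ is early. Then $\max\mathcal H_k<s$, so $F_k$ occurred by (6), and $\theta_k\le2W_k\mathbb 1_{F_k}$. Between consecutive early phases, $\theta_q$ shrinks by a factor of at least $\sqrt2$. Also $W_q\le\theta_q/2+W_q\mathbb 1_{F_q}$. Hence
$$\sum_{q\ge k,\ \rm early}(\theta_q+W_q)\le6\theta_k+\sum_{\rm early}W_q\mathbb 1_{F_q}\le13\sum_{\rm early}W_q\mathbb 1_{F_q}.$$
If $k$ is late, the sum has no early terms. In all cases, the maximum in the lemma is at most
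$$2h+13\sum_{\rm early}W_q\mathbb 1_{F_q}+\sum_{\rm late}(\theta_q+W_q),$$
where the sums run over $q<\bar r$. Take expectations and use (5) and (7). ∎

**Lemma 5.** $\sum_{r=1}^{\bar r}n_r\,\mathbb E[\Delta_{u_r}\mathbb 1\{u_r>s\}]\lesssim B+\kappa N$.

*Proof.* Let $y_r=2h-g_{su_r}$ if $u_r>s$, and $y_r=0$ otherwise. By Lemma 1, $0\le y_r\le2L$ and
$$\Delta_{u_r}\mathbb 1\{u_r>s\}\le\kappa\,\mathbb 1\{u_r>s\}+y_r.$$

For late $r$, (6) gives $\{u_{r+1}>s\}\subseteq F_r$. Therefore
$$\sum_{r=1}^{\bar r}n_r\mathbb P\{u_r>s\}\le n_1+2\sum_{\rm early}n_r+2\sum_{\rm late}n_r\delta_r\lesssim n_1+N.$$
Since $\kappa n_1\le2Ln_1\lesssim B$, the terms with $\kappa$ contribute $\lesssim B+\kappa N$.

Now suppose $u_{r+1}>s$, so that $u_r>s$ as well. If $\mathcal H_r$ is empty, then $F_r$ occurred and $y_{r+1}=y_r$. Otherwise $\hat g_{su_{r+1}}\ge-\theta_r$, and so $y_{r+1}\le2\theta_r+W_r$. Thus
$$y_{r+1}\le y_r\mathbb 1_{F_r}+(2\theta_r+W_r)\mathbb 1\{u_{r+1}>s\}.$$
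Put $a_r=n_r\mathbb Ey_r$. The event $F_r$ is independent of $y_r$, and $2\delta_r\le1/2$. By (5),
$$a_{r+1}\le\tfrac12a_r+b_r,\qquad b_r=\begin{cases}6n_r\theta_r&r\text{ early},\\6n_r\theta_r\delta_r&r\text{ late}.\end{cases}$$
Summing and using (7), we get $\sum_ra_r\le2a_1+2\sum_rb_r\lesssim Ln_1+B\lesssim B$. ∎

We can now state the main upper bound.

**Theorem 1.** For every $K$, every cost vector, every $B\in[\sqrt{LT},LT]$ and every $P\in\mathcal P_{\rm WD}$,
$$\mathfrak R_T(\text{USS-Descend},P)\lesssim B+\kappa\,\frac{LT^2}{B^2}.$$

*Proof.* By (2), phase 0 costs at most $2Ln_0\lesssim\sqrt{LT}$. This settles the case $\bar r=0$. Otherwise, by Lemma 2, the remaining rounds contribute $\lesssim Th$ on $\mathcal E^c$. By Lemmas 4 and 5, they contribute $\lesssim T(h+\varepsilon)+B+\kappa N$ on $\mathcal E$. Finally, $Th\le\sqrt{LT}\le B=T\varepsilon$. ∎

The horizon need not be known.

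**Corollary 1.** For each $\nu\in[1/2,2/3]$, there is a single policy whose regret on every WD instance, at every $T\ge1/L$, is
$$\lesssim(LT)^\nu+(\kappa/L)(LT)^{2-2\nu}.$$
The choice $\nu=1/2$ gives $O(\sqrt{LT})$ on $\mathcal P_{\rm SD}$. The choice $\nu=2/3$ gives $O((LT)^{2/3})$ on $\mathcal P_{\rm WD}$.

*Proof.* Restart USS-Descend with horizons $T_k=2^k\lceil1/L\rceil$ and budgets $(LT_k)^\nu$, for $k=0,1,\dots$. Every run that starts by round $T$ has $T_k\le2T$. The bounds of Theorem 1 then form two geometric sums. ∎

**Remark 1.** The proof uses only that $i^\star$ is some optimal arm with $g_{i^\star j}\le0$ for all $j>i^\star$. So the class defined by this non-strict inequality also has regret $O(T^{2/3})$. This corrects the claims that it has linear minimax regret (Hanawal et al., 2016) and that it is not learnable (Verma, 2022, Proposition 1). A learner need not decide the sign of a tiny $g_{ij}$, because by (1) choosing the cheaper arm is then almost free.

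**Remark 2.** The proof uses binary outputs only through boundedness and the triangle inequality. Theorem 1 therefore holds for outputs in any metric space of diameter at most one. There, $\gamma_i$ and $p_{ij}$ are expected distances, and $\kappa_j=p_{i^\star j}-(\gamma_{i^\star}-\gamma_j)$. This covers multiclass and bounded real-valued predictions.

## 5 Lower Bounds

**Theorem 2.** Suppose some arm $k$ has $c:=C_k-C_1\in(0,1)$. Let $v=c(1-c)$, let $0<\beta\le2c$, and assume $vT\ge1/4$. Every policy $\pi$ satisfies the following.

(a) $\mathfrak R_T(\pi,\mathcal P_{\rm SD})\ge\sqrt{vT}/16$.

(b) If $\mathfrak R_T(\pi,\mathcal P_{\rm SD})\le B\le(1-c)T/32$, then
$$\mathfrak R_T(\pi,\mathcal P_\beta)\ge\frac{\beta vT^2}{750B^2}.$$

(c) Fix $c$, and let $B=B_T$ satisfy $B/\sqrt T\to\infty$ and $B/T\to0$. If $\mathfrak R_T(\pi,\mathcal P_{\rm SD})\le B$, then
$$\mathfrak R_T(\pi,\mathcal P_\beta)\ge(1-o(1))\frac{\beta vT^2}{eB^2},$$
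where the $o(1)$ term does not depend on $\pi$.

Together, Theorems 1 and 2 determine which worst-case guarantees are achievable on the classes $\mathcal P_\beta$.

**Corollary 2.** Let $L\le3/4$. For every policy $\pi$, there is a budget $B\in[\sqrt{LT},LT]$ with $B\lesssim\mathfrak R_T(\pi,\mathcal P_{\rm SD})$ such that, simultaneously for all $\beta\in[0,2L]$,
$$\mathfrak R_T(\text{USS-Descend},\mathcal P_\beta)\lesssim B+\frac{\beta LT^2}{B^2}\lesssim\mathfrak R_T(\pi,\mathcal P_\beta).$$
Consequently, for every $K$ and every such cost vector,
$$\mathfrak R^\star_T(\mathcal P_{\rm SD})\asymp\sqrt{LT},\qquad\mathfrak R^\star_T(\mathcal P_\beta)\asymp\sqrt{LT}+(\beta L)^{1/3}T^{2/3},\qquad\mathfrak R^\star_T(\mathcal P_{\rm WD})\asymp(LT)^{2/3}.$$

*Proof.* The first inequality is Theorem 1. For the second, use Theorem 2 with $k=K$, so that $v\ge L/4$. Let $B_0=\mathfrak R_T(\pi,\mathcal P_{\rm SD})$, and let $B$ be the point of $[\sqrt{LT},LT]$ nearest to $B_0$. Part (a) gives $B\le32B_0\le32\,\mathfrak R_T(\pi,\mathcal P_\beta)$. It remains to bound $\beta LT^2/B^2$ for $\beta>0$.

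- If $B_0>LT/128$, then $B\ge LT/128$, and so $\beta LT^2/B^2\lesssim1\le B$.
- If $B_0\le LT/128$, then $B_0\le(1-L)T/32$ and $B_0\le B$. Part (b), applied with $B_0$, gives $\mathfrak R_T(\pi,\mathcal P_\beta)\gtrsim\beta LT^2/B^2$.

The minimax rates follow by minimizing over $B$. Up to a constant, the minimum is attained at $B=\max\{\sqrt{LT},(\beta LT^2/2)^{1/3}\}$, which lies in the allowed range. ∎

**Discussion on optimality.** Theorems 4 and 6 of Verma (2022) each assert that one algorithm has regret $\tilde O(\sqrt T)$ on all SD instances and $\tilde O(T^{2/3})$ on all WD instances. These two bounds cannot both hold uniformly. For $K=2$ and $c=1/2$, Theorem 2(b) shows that regret $O(\sqrt{T\log T})$ on $\mathcal P_{\rm SD}$ forces regret $\Omega(T/\log T)$ on $\mathcal P_{\rm WD}$.

The earlier derivations split the arms at a threshold on the margin $-g_{i^\star j}$. They do not account for the cost $\kappa_j$ of arms below that threshold. The earlier argument for optimality in $T$ appeals to the classification of Bartók et al. (2014). That classification concerns games with unrestricted outcomes, so we prove Theorem 2 directly.

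## 6 Exact Constants for Two Arms

Let $K=2$, and fix $c=C_2-C_1\in(0,1)$ and $v=c(1-c)$.

### 6.1 Algorithm: USS-SPRT

Given $T$ and $B$, set
$$\varepsilon=B/T,\qquad a=\sqrt e\,\varepsilon/2,\qquad w=(1+\sqrt\varepsilon)v,\qquad b=w/(4a).$$

> **USS-SPRT.** Let $S_n=\sum_{t\le n}(\mathbb 1\{Y_t^1\ne Y_t^2\}-c-a)$. Play arm 2 up to and including round $\tau=\inf\{n:S_n\le-b\}$. Play arm 1 afterwards.

### 6.2 Regret Analysis

**Theorem 3.** Fix $0<\beta\le2c$, and let $B=B_T$ satisfy $B/\sqrt T\to\infty$ and $B/T\to0$. For all large $T$, the policy $\pi=$ USS-SPRT satisfies
$$\mathfrak R_T(\pi,\mathcal P_{\rm SD})\le B,\qquad\mathfrak R_T(\pi,\mathcal P_\beta)\le\max\Big\{B,\ (1+o(1))\frac{\beta vT^2}{eB^2}\Big\}.$$

The constant $1/e$ matches Theorem 2(c).

**Corollary 3.** For $K=2$ and $0<\beta\le2c$,
$$\lim_{T\to\infty}\frac{\mathfrak R_T^\star(\mathcal P_\beta)}{T^{2/3}}=\Big(\frac{\beta c(1-c)}{e}\Big)^{1/3}.$$
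For $\mathcal P_{\rm WD}$ the limit is $(2c^2(1-c)/e)^{1/3}$. Its largest value is $\tfrac23e^{-1/3}$, attained at $c=2/3$.

*Proof.* Take $B=(\beta v/e)^{1/3}T^{2/3}$, so that $\beta vT^2/(eB^2)=B$. Theorem 3 gives the upper bound. Conversely, a policy either has regret above $B$ on $\mathcal P_{\rm SD}\subseteq\mathcal P_\beta$, or has regret at least $(1-o(1))B$ on $\mathcal P_\beta$ by Theorem 2(c). ∎

## 7 Summary and Future Directions

For $L\le3/4$, the worst-case regret of USS depends on the cascade only through its cost range, up to universal constants. The guarantees under SD and WD are linked by the trade-off $B+\kappa LT^2/B^2$.

Three limitations remain. The constants in Theorem 1 are large and have not been optimized. The lower bound weakens as $c$ approaches 1, so we do not claim tightness for every cost vector with $L$ near 1. The exact leading constant for $K\ge3$ remains open.

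## Appendix

We use Bernstein's inequality in the following form. Let $\bar X$ be the mean of $n$ independent copies of $X$, where $\operatorname{Var}X\le V$ and $|X-\mathbb EX|\le J$. Then each of $\mathbb P\{\bar X-\mathbb EX\ge t\}$ and $\mathbb P\{\bar X-\mathbb EX\le-t\}$ is at most
$$\exp\Big(-\frac{nt^2}{2V+2Jt/3}\Big).$$
This is at most $e^{-y}$ when $t=\sqrt{2Vy/n}+2Jy/(3n)$.

### Missing proofs from Section 3

**Proof of Lemma 1.** We have $s\ge i^\star$, and WD gives $p_{i^\star s}\le C_s-C_{i^\star}\le h$. Hence $\Delta_s\le C_s-C_{i^\star}+p_{i^\star s}\le2h$. For $i<s$, (1) gives $g_{is}\ge\Delta_i-\Delta_s\ge-2h$.

For $j>s$, the triangle inequality gives
$$g_{sj}\le p_{i^\star s}+p_{i^\star j}-(C_j-C_{i^\star})+(C_s-C_{i^\star})\le g_{i^\star j}+2h.$$
The last two claims follow from $g_{i^\star j}\le0$ and (2). ∎

**Proof of Lemma 2.** Note that $n_0\eta^2/L\ge\sqrt M$.

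If $s\notin A$, some $j\in G$ with $j>s$ has $\hat p_{sj}-p_{sj}>\eta$, because $g_{sj}\le2\eta$. Since $p_{sj}\le3L$, each such event has probability at most $\exp(-n_0\eta^2/(7L))$.

For any pair of arms and any $0\le y<p_{ij}$, Bernstein's inequality also gives
$$\mathbb P\{\hat p_{ij}\le y\}\le\exp\Big(-\frac{n_0(p_{ij}-y)^2}{3p_{ij}}\Big).\tag{8}$$
If (4) fails, some pair $i<j$ in $G$ has $\hat p_{ij}\le y$ and $p_{ij}>y+\eta$, where $y=C_j-C_i+3\eta\le4L$. The function $(p-y)^2/p$ increases for $p\ge y$. So (8) bounds the probability for this pair by $\exp(-n_0\eta^2/(15L))$. A union bound gives
$$\mathbb P(\mathcal E^c)\le M^2e^{-\sqrt M/15}.$$

By (1) and (2), $\Delta_i\le2L+p_{iK}\le10L+p_{iK}\mathbb 1\{p_{iK}>8L\}$. Membership in $A$ requires $\hat p_{iK}\le4L$. If $p_{iK}>8L$, then (8) gives
$$p_{iK}\,\mathbb P\{i\in A\}\le p_{iK}e^{-n_0p_{iK}/12}\le8Le^{-2M/3}.$$
The last step holds because $pe^{-n_0p/12}$ decreases for $p\ge12/n_0$, and $8L\ge12/n_0$. The expectation in the lemma is therefore at most
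$$10LM^2e^{-\sqrt M/15}+8LMe^{-2M/3}\lesssim L/M=h.\qquad∎$$

**Proof of Lemma 3.** For $i\in A$, let $i_\ell$ be the last arm of $A$ in the level-$\ell$ cell of $i$. Then $i_m=i$ and $i_0=K$. The cells are nested, so $i_\ell$ determines $i_{\ell-1}$. Since $D_{KK}=0$,
$$D_{ij}=\sum_{\ell=1}^m\big(D_{i_\ell j_\ell}-D_{i_{\ell-1}j_{\ell-1}}\big).$$
As $(i,j)$ varies, the $\ell$-th term ranges over at most $4^\ell$ random variables. Let $X$ be one of them. Then $|X|\le1$. By the triangle inequality and (4),
$$\mathbb EX^2\le\mathbb E|X|\le p_{i_\ell i_{\ell-1}}+p_{j_\ell j_{\ell-1}}\le2(2L2^{-\ell}+4\eta)\le12L2^{-\ell/4}.$$

Put $\sigma=\sqrt{L/n}$. Since $nL\ge2^m$, we have $1/n\le\sigma2^{-\ell/2}$. Apply Bernstein's inequality with $J=2$ and $y=3\ell+x\le4\ell x$. Except with probability $2e^{-3\ell-x}$,
$$|\bar X-\mathbb EX|\le x\sigma\Big(10\sqrt\ell\,2^{-\ell/8}+\tfrac{16}3\,\ell\,2^{-\ell/2}\Big).$$
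The total failure probability is at most $2e^{-x}\sum_{\ell\ge1}(4/e^3)^\ell\le e^{-x}$.

We have $\sum_{\ell\ge1}\ell2^{-\ell/2}<9$. By Cauchy–Schwarz,
$$\sum_{\ell\ge1}\sqrt\ell\,2^{-\ell/8}\le\Big(\sum_{\ell\ge1}2^{-\ell/8}\sum_{\ell\ge1}\ell2^{-\ell/8}\Big)^{1/2}<39.$$
Summing over the levels gives $W\le438x\sigma$ outside the failure event. ∎

### Missing proofs from Section 5

**Proof of Theorem 2.** Let $Z$ be Bernoulli with mean $p$. Let the arms $j<k$ output $0$, and let the arms $j\ge k$ output $Z$. The law of the observations depends only on $p$, and we write $\mathbb E_p$ for the corresponding expectation. Let $U$ be the number of rounds with $I_t\ge k$, and let $X=1-U/T$. We use two choices of label.

*First choice.* Set $Y=Z$. This instance satisfies SD. If $p>c$, every arm $j<k$ has gap at least $p-c$. If $p<c$, every arm $j\ge k$ has gap at least $c-p$. Hence, for $x>0$ and whenever the parameter lies in $(0,1)$,
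$$\mathfrak R_T(\pi,\mathcal P_{\rm SD})\ge xT\,\mathbb E_{c+x}X,\qquad\mathfrak R_T(\pi,\mathcal P_{\rm SD})\ge xT(1-\mathbb E_{c-x}X).\tag{9}$$

*Second choice.* Let $p<c$. Set $Y=0$ if $Z=0$. If $Z=1$, set $Y=0$ with probability $\beta/(2c)$ and $Y=1$ otherwise. Put $\beta'=\beta p/c$. The error rates are $p-\beta'/2$ for $j<k$ and $\beta'/2$ for $j\ge k$.

The optimal arm is then the last arm of cost $C_1$, and it precedes $k$. Every later arm either has the same output and a larger cost, or disagrees with it with probability $p<c$ and costs at least $c$ more. So WD holds, with $\kappa=\beta'\le\beta$. Every arm $j\ge k$ has gap at least $\beta'$. The function $p\mapsto\mathbb E_pU$ is a polynomial, so letting $p\uparrow c$ gives
$$\mathfrak R_T(\pi,\mathcal P_\beta)\ge\beta\,\mathbb E_cU.\tag{10}$$

Let $d$ be the Bernoulli relative entropy. Rounds with $I_t<k$ reveal nothing about $p$. The chain rule and data processing, used as in Garivier et al. (2019), give
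$$\mathbb E_p[U]\,d(p,q)\ge d(\mathbb E_pX,\mathbb E_qX).\tag{11}$$
We also use two elementary bounds, where $H\le\ln2$ is the binary entropy:
$$d(p,q)\le\frac{(p-q)^2}{q(1-q)},\qquad d(p,q)\ge p\ln(1/q)-H(p).$$

(a) Let $x=\frac14\sqrt{v/T}$, so that $x\le v/2$. Then $d(c-x,c+x)\le8x^2/v=1/(2T)$. By (11) and Pinsker's inequality, $|\mathbb E_{c-x}X-\mathbb E_{c+x}X|\le1/2$. Averaging the two bounds in (9) gives regret at least $xT/4=\sqrt{vT}/16$.

(b) Part (a) gives $B\ge\sqrt{vT}/16$, so $vT^2/(750B^2)<T/2$. By (10), we may therefore assume $\mathbb E_cU\le T/2$, that is, $\mathbb E_cX\ge1/2$.

Let $x=16B/T\le(1-c)/2$. By (9), $\mathbb E_{c+x}X\le1/16$. Then (11) gives
$$\mathbb E_c[U]\cdot\frac{2x^2}v\ge\tfrac12\ln16-\ln2=\ln2.$$
Since $512/\ln2<750$, the claim follows from (10).

(c) By (10), we may assume $\mathbb E_cU\le T^2/B^2$. Then $\mathbb E_cX\ge1-T/B^2=1-o(1)$. Let $x=\sqrt e\,B/T$. By (9), $\mathbb E_{c+x}X\le e^{-1/2}$. So (11) gives
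$$\mathbb E_c[U]\,d(c,c+x)\ge\tfrac12-o(1).$$
As $d(c,c+x)=(1+o(1))x^2/(2v)$, we obtain $\mathbb E_cU\ge(1-o(1))vT^2/(eB^2)$. Now apply (10). ∎

### Missing proofs from Section 6

**Proof of Theorem 3.** Put $x_0=\sqrt\varepsilon\,v^2$. Since $\varepsilon\to0$, for large $T$ we have
$$a<x_0<1-c,\qquad\exp\big(\tfrac12-v^2/\sqrt{e\varepsilon}\big)\le\varepsilon.$$
Also $b+1=O(T/B)$, so $b+1\le B$ for large $T$. Write $p=p_{12}$.

*Case I: $i^\star=1$.* Here $p=c-\xi$ with $\xi>0$, and $\Delta_2=\xi+\kappa$. The walk $S_n$ has drift $-(a+\xi)$ and steps at least $-1$. Hence $S_{\tau\wedge T}\ge-b-1$, and Wald's identity gives $\mathbb E[\tau\wedge T]\le(b+1)/(a+\xi)$. The regret is at most
$$(b+1)\frac{\xi+\kappa}{\xi+a}\le\max\Big\{B,\ \kappa\,\frac{b+1}a\Big\},\qquad\text{where}\quad\frac{b+1}a=(1+o(1))\frac v{e\varepsilon^2}.$$
Under SD we have $\kappa=0$, and the bound is $B$.

*Case II: $i^\star=2$.* By (1), $p=c+x$ with $0\le\Delta_1\le x$. Let $q(x)$ be the probability that the walk, continued forever, reaches $(-\infty,-b]$. The regret is at most $Txq(x)$. It suffices to prove $xq(x)\le\varepsilon$. This is immediate for $x\le a$, since $a<\varepsilon$.

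Let $a<x\le x_0$, and put $\lambda=2(x-a)/w\le2x/v$. Define $\psi(z)=\ln\mathbb Ee^{-z(D_{12}-p)}$. Then $\psi(0)=\psi'(0)=0$ and $\psi''(z)=p_z(1-p_z)$, where
$$p_z=\frac{pe^{-z}}{1-p+pe^{-z}},\qquad|p_z-p|\le z/4.$$
The map $y\mapsto y(1-y)$ is 1-Lipschitz on $[0,1]$. So for $0\le z\le\lambda$,
$$\psi''(z)\le v+x+\lambda/4\le v+x/v\le w.$$
Hence $\psi(\lambda)\le\lambda^2w/2=\lambda(x-a)$, which makes $e^{-\lambda S_n}$ a nonnegative supermartingale. Its maximal inequality gives $q(x)\le e^{-\lambda b}=e^{1/2-x/(2a)}$. Therefore
$$xq(x)\le\sup_{y>0}ye^{1/2-y/(2a)}=2ae^{-1/2}=\varepsilon.$$

Finally, let $x>x_0$. The monotone coupling of Bernoulli variables shows that $q$ is nonincreasing. Thus
$$xq(x)\le q(x_0)\le\exp\big(\tfrac12-v^2/\sqrt{e\varepsilon}\big)\le\varepsilon.\qquad∎$$

## References

- K. Adusumilli. How to sample and when to stop sampling: the generalised Wald problem and minimax policies. *Review of Economic Studies*, 2025.
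- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- G. Bartók, D. Foster, D. Pál, A. Rakhlin and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.
- N. Cesa-Bianchi, P. Gaillard, C. Gentile and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.
- R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1967.
- A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.
- M. Hanawal, C. Szepesvári and V. Saligrama. Sequential learning without feedback. arXiv:1610.05394, 2016.
- M. Hanawal, C. Szepesvári and V. Saligrama. Unsupervised sequential sensor acquisition. *AISTATS*, 2017.
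- T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.
- A. Verma. *Sequential Decision Problems with Weak Feedback*. PhD thesis, IIT Bombay. arXiv:2212.11603, 2022.
- A. Verma, M. Hanawal and N. Hemachandra. Thompson sampling for unsupervised sequential selection. *ACML*, 2020.
- A. Verma, M. Hanawal, C. Szepesvári and V. Saligrama. Online algorithm for unsupervised sensor selection. *AISTATS*, 2019.
- A. Wald. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 1945.
- H. Zhao and W. Chen. Stochastic one-sided full-information bandit. arXiv:1906.08656, 2019.
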